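\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\vol}{Vol}

\begin{document}
\title[A short proof of the spectral convergence rate]{A Short Proof of the Spectral Convergence Rate of the Graph Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of X.~Wang bounds the sampling error in the eigenvalues and, uniformly, in the eigenfunctions of the normalized Gaussian graph Laplacian on a compact $d$-dimensional submanifold of $\R^D$, with explicit dependence on the bandwidth. We give a short, self-contained proof. Its random part is a bound on two sample means in Hilbert spaces. Its geometric part, the eigen-gap of the population operator, follows from the min-max principle and one application of the Cauchy--Schwarz inequality. The density is only assumed to be continuous and positive, and all of Wang's exponents are improved.
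\end{abstract}

\maketitle

\section{Introduction}

Spectral methods for data on a manifold, such as diffusion maps~\cite{CL}, compute a few eigenvectors of a graph Laplacian. Their accuracy depends on the sample size $n$ and the kernel bandwidth $h$. After the consistency results of Belkin and Niyogi~\cite{BN} and von Luxburg et al.~\cite{LBB}, Wang~\cite[Theorem~3.2]{Wang} bounded the sampling error in terms of both parameters, for a continuous positive density on a $d$-dimensional manifold. The bounds are $O(n^{-1/2}h^{-5d-3})$ for a simple eigenvalue and $O(n^{-1/2}h^{-4d-3})$ for its eigenfunction in the uniform norm. The proof uses covering numbers, an entropy integral, a resolvent inequality of Atkinson~\cite{Atk} and contour integration. It also needs an eigen-gap of order $h^2$, which is taken from the spectral convergence theorem of Singer and Wu~\cite{SW}.

For a fixed kernel, Hilbert space methods are known to shorten such arguments. Rosasco et al.~\cite{RBD} replaced entropy bounds by concentration of Hilbert space valued means. For the normalized Laplacian they worked with non-self-adjoint operators on a Sobolev space. In that framework, Zhao et al.~\cite{ZXS} obtained uniform bounds on eigenfunctions from the Newton--Kantorovich theorem. The work closest to ours is that of Giulini~\cite{Giu}, who represented the normalized Laplacian by a degree-weighted covariance operator in order to estimate iterated kernels. These results do not treat the limit $h\to0$, in which the eigen-gap closes.

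For $h\to0$, uniform bounds have been proved for smooth densities~\cite{DWW}, on flat tori~\cite{WR} and for compactly supported kernels~\cite{CGL}. Eigenvalues and mean square errors of eigenvectors are treated in~\cite{CW,Wahl,BP} by comparison with the heat kernel, and in~\cite{PH} by combining~\cite{RBD} with kernel expansions. Several of these works reach better exponents than ours, by longer arguments and under other hypotheses.

In this paper, we prove Wang's theorem, including the eigen-gap, from textbook facts alone. The proof rests on two observations. First, if Giulini's operators are used, the uniform norm requires no separate work. Degrees and eigenfunctions are both read off by pairing a vector with a unit feature vector, so self-adjoint perturbation bounds are already uniform bounds. Second, the eigen-gap needs neither the heat kernel nor a second order expansion of the operator. The gradient of a Gaussian average is a covariance, and the Cauchy--Schwarz inequality bounds it with the asymptotically sharp constant, without differentiating the density.

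The resulting gradient estimate is an analogue of the reverse local Poincar\'e inequality for diffusion semigroups~\cite[Section~4.7]{BGL}; see also~\cite{KP}, where Gaussian averages are used to compare spectra. The plan of combining min-max with a smoothing operator comes from Burago et al.~\cite{BIK} and Garc\'ia Trillos et al.~\cite{GGHS}. Here the random walk operator itself does the smoothing.

\section{Background}

\subsection{Graph Laplacian}

Let $M\subset\R^D$ be compact and let $k_h(x,y)=\exp(-|x-y|^2/h^2)$. For a probability measure $Q$ on $M$, define the degree function $d_Q(x)=\int k_h(x,y)\,dQ(y)>0$ and two operators on $C(M)$,
\[
T_Qf(x)=\int\frac{k_h(x,y)f(y)}{\sqrt{d_Q(x)d_Q(y)}}\,dQ(y),\qquad
W_Qf(x)=\int\frac{k_h(x,y)f(y)}{d_Q(x)}\,dQ(y).
\]
They are conjugate under multiplication by $\sqrt{d_Q}$. Since $W_Q$ is an averaging operator, their eigenvalues have modulus at most $1$.

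Let $x_1,\dots,x_n$ be i.i.d.\ with law $P$, and let $P_n=\frac1n\sum_l\delta_{x_l}$. As in~\cite{Wang}, we write
\[
d_h=d_P,\qquad T_h=T_P,\qquad d_{n,h}=d_{P_n},\qquad T_{n,h}=T_{P_n}.
\]
The factor $1/n$, omitted in~\cite{Wang}, cancels in $T_{n,h}$. On the values of a function at the sample points, $I-T_{n,h}$ acts as the symmetric normalized Laplacian of the graph with weights $k_h(x_l,x_{l'})$.

\subsection{Weighted Laplacian}

Suppose that $M$ is a submanifold with volume element $dx$, and that $dP=p\,dx$ with $p$ continuous and positive. The weighted Laplacian $\Delta_P=-\frac14p^{-2}\operatorname{div}(p^2\nabla\,\cdot\,)$ is defined by its quadratic form. Its eigenvalues are
\begin{equation}\label{eq:minmax}
\lambda_j=\inf_{\dim V=j}\ \max_{0\ne f\in V}\ \frac{\frac14\int_M|\nabla f|^2p^2\,dx}{\int_Mf^2p^2\,dx},\qquad j\ge1,
\end{equation}
where $V$ ranges over subspaces of $H^1(M)$ or, equivalently by density, of $C^\infty(M)$. In~\cite{Wang}, $\Delta_P$ enters as the spectral limit of $(I-W_P)/h^2$. Lemma~\ref{lm:limit} shows that this agrees with~\eqref{eq:minmax}.

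\subsection{Notation and Standard Facts}

We write $\|\cdot\|$ for the uniform norm on $M$ and $\|\cdot\|_{\op}$ for the operator norm on a Hilbert space. The positive eigenvalues of an operator $T$, listed with multiplicity and padded with zeros, are $\mu_1(T)\ge\mu_2(T)\ge\cdots$. We fix an index $i$ and put $\lambda_h=\mu_i(T_h)$ and $\lambda_{n,h}=\mu_i(T_{n,h})$. Corresponding real eigenfunctions with $\|u_h\|=\|u_{n,h}\|=1$ are denoted by $u_h$ and $u_{n,h}$.

We use the spectral theorem and the min-max principle for compact positive operators on a Hilbert space, with the consequence
\begin{equation}\label{eq:weyl}
|\mu_j(S)-\mu_j(S')|\le\|S-S'\|_{\op}.
\end{equation}
We also use McDiarmid's inequality~\cite{McD}: if a function $F$ of $n$ independent variables changes by at most $\beta$ when any one variable is changed, then $\Pr(F>\E F+t)\le\exp(-2t^2/(n\beta^2))$ for all $t>0$.

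\section{Main results}

We work under the hypotheses of~\cite{Wang}, except that $M$ need not be connected.

\begin{assumption}\label{assum}
(1) $M$ is a smooth compact submanifold of $\R^D$ of dimension $d\ge1$, with or without boundary;
(2) $P$ has a continuous density $p\ge c_p>0$ on $M$;
(3) $\lambda_j\ne\lambda_i$ for all $j\ne i$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{assum}, there are constants $h_0\in(0,1]$ and $C_0>0$ with the following property. Let $h\le h_0$, $n\ge1$, $\delta\in(0,1)$ and $\tau=1+\sqrt{2\ln(2/\delta)}$. With probability at least $1-\delta$,
\begin{equation}\label{eq:mainval}
\sup_j|\mu_j(T_{n,h})-\mu_j(T_h)|\le\frac{C_0\tau}{\sqrt n\,h^{d}}.
\end{equation}
If $\sqrt n\,h^{d+2}\ge C_0\tau$, then on the same event $\lambda_h$ and $\lambda_{n,h}$ are positive and simple, and for some $a_n\in\{-1,1\}$,
\begin{equation}\label{eq:mainvec}
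\|a_nu_{n,h}-u_h\|\le\frac{C_0\tau}{\sqrt n\,h^{3d/2+2}}.
\end{equation}
\end{theorem}

The constants arise as follows.
\begin{itemize}
\item $h_0$ and an auxiliary constant $c$ are fixed in~\eqref{eq:geom}. They depend only on $M$, $P$ and $i$.
\item $C_0=20c^{-5/2}$. The failure probability enters only through $\tau$.
\end{itemize}

Weakening the exponents gives \cite[Theorem~3.2]{Wang}.

\begin{corollary}\label{cor:wang}
Under Assumption~\ref{assum}, let $C=C_0\tau$. If $h\le h_0$ and $\sqrt n\,h^{4d+3}\ge C$, then with probability at least $1-\delta$,
\[
|\lambda_{n,h}-\lambda_h|\le\frac{C}{\sqrt n\,h^{5d+3}},\qquad
\|a_nu_{n,h}-u_h\|\le\frac{C}{\sqrt n\,h^{4d+3}}.
\]
If $h=h(n)\le h_0$ and $\sqrt n\,h^{5d+3}\to\infty$, then both errors tend to $0$ almost surely.
\end{corollary}

\section{Proof of Theorem~\ref{thm:main}: The Case without Boundary}\label{sec:closed}

There are four steps. Step~I replaces $T_h$ and $T_{n,h}$ by self-adjoint operators on one Hilbert space. Step~II bounds the distance between these operators. Step~III bounds the eigen-gap from below, and Step~IV reads off the rates. Only Step~III uses the geometry of $M$.

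\subsection{Step I: Reduction to Self-Adjoint Operators}

In $H=L^2(\R^D)$, let $\phi_x(z)=(4/(\pi h^2))^{D/4}\exp(-2|z-x|^2/h^2)$. Completing the square gives
\[
\langle\phi_x,\phi_y\rangle=k_h(x,y),\qquad\|\phi_x\|_H=1.
\]
Write $\phi\otimes\phi$ for the operator $v\mapsto\langle v,\phi\rangle\phi$. Define Giulini's operator~\cite[Proposition~3]{Giu} on $H$, and a map $A_Q\colon H\to C(M)$, by
\[
S_Q=\int\frac{\phi_x\otimes\phi_x}{d_Q(x)}\,dQ(x),\qquad
A_Qv(x)=\frac{\langle v,\phi_x\rangle}{\sqrt{d_Q(x)}}.
\]
The operator $S_Q$ is self-adjoint and Hilbert--Schmidt, and
\begin{equation}\label{eq:form}
\langle S_Qv,v\rangle=\int(A_Qv)^2\,dQ\ge0.
\end{equation}

\begin{lemma}\label{lm:same}
For $\mu\ne0$, $A_Q$ is an isomorphism from $\ker(S_Q-\mu)$ onto $\ker(T_Q-\mu)$. In particular, $\mu_j(S_Q)=\mu_j(T_Q)$ for all $j$, and $\|S_Q\|_{\op}\le1$.
\end{lemma}

\begin{proof}
Let $Bf=\int f(y)d_Q(y)^{-1/2}\phi_y\,dQ(y)$. Then $S_Q=BA_Q$ and $T_Q=A_QB$, so $A_Q$ and $B/\mu$ are mutually inverse maps between the two kernels. The norm bound holds because the eigenvalues of $T_Q$ have modulus at most $1$.
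\end{proof}

\subsection{Step II: Error Bound of Two Sample Means}

Put
\[
S=S_P,\qquad S_n=S_{P_n},\qquad r=\frac{d_{n,h}}{d_h},\qquad m_h=\min_Md_h,\qquad\epsilon=\frac{\tau}{m_h\sqrt n}.
\]
The next lemma combines the concentration argument of~\cite{RBD} with a variant of \cite[Proposition~10]{Giu}.

\begin{lemma}\label{lm:conc}
With probability at least $1-\delta$, we have $\|r-1\|\le\epsilon$ and $\|S_n-S\|_{\op}\le2\epsilon$.
\end{lemma}

\begin{proof}
Let $\xi$ be a continuous map from $M$ to a Hilbert space, with norm at most $b$ everywhere, and let $F$ be the norm of $\int\xi\,d(P_n-P)$. Expanding the square gives $\E F^2\le b^2/n$. Changing one sample point changes $F$ by at most $2b/n$. By McDiarmid's inequality, $F\le b\tau/\sqrt n$ with probability at least $1-\delta/2$.

Apply this to $\phi_x$, with $b=1$, and to $\phi_x\otimes\phi_x/d_h(x)$ in the Hilbert--Schmidt norm, with $b=1/m_h$. With probability at least $1-\delta$,
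\[
\Big\|\int\phi_y\,d(P_n-P)(y)\Big\|_H\le\epsilon m_h
\quad\text{and}\quad
\|\bar S-S\|_{\op}\le\epsilon,
\]
where $\bar S=\int d_h(x)^{-1}\phi_x\otimes\phi_x\,dP_n(x)$. Pairing the first integral with $\phi_x$ gives $|d_{n,h}(x)-d_h(x)|\le\epsilon m_h$ for every $x$, so $\|r-1\|\le\epsilon$. By~\eqref{eq:form} and Lemma~\ref{lm:same},
\[
|\langle(\bar S-S_n)v,v\rangle|=\Big|\int(r-1)(A_{P_n}v)^2\,dP_n\Big|\le\epsilon\langle S_nv,v\rangle\le\epsilon\|v\|_H^2.
\]
Thus $\|\bar S-S_n\|_{\op}\le\epsilon$, and the triangle inequality finishes the proof.
\end{proof}

\subsection{Step III: Lower Bound of the Eigen-Gap}

Write $W=W_P$. Under $\E_x$, let $Y$ have law $k_h(x,y)\,dP(y)/d_h(x)$, so that $Wf(x)=\E_xf(Y)$. Let $Z=(Y-x)/h$, and let $\Pi_x$ be the orthogonal projection onto the tangent space $T_xM$. We first record the usual Gaussian moments.

\begin{lemma}\label{lm:moments}
As $h\to0$, uniformly in $x\in M$,
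\[
(\pi h^2)^{-d/2}d_h(x)\to p(x),\qquad\E_x[ZZ^T]\to\tfrac12\Pi_x,\qquad\E_x|Z|^4=O(1).
\]
\end{lemma}

\begin{proof}
By compactness there are $\rho,\kappa>0$ such that, for every $x$, the manifold contains a graph $\{x+t+\eta_x(t):t\in T_xM,\ |t|<\rho\}$ with $\eta_x(t)\perp T_xM$, $\eta_x(0)=0$ and $\|D\eta_x(t)\|_{\op}\le\kappa|t|$, and the rest of $M$ lies at distance at least $\rho$ from $x$. For $y$ on the graph, the substitution $t=hz$ gives
\[
\frac{y-x}{h}=z+O(h|z|^2),\qquad dy=h^d\big(1+O(h|z|)\big)\,dz,\qquad k_h(x,y)\le e^{-|z|^2},
\]
with constants independent of $x$. Off the graph, $k_h(x,y)\le e^{-\rho^2/h^2}$. Hence, for every polynomial $F$ on $\R^D$,
\[
(\pi h^2)^{-d/2}\int_MF\Big(\frac{y-x}h\Big)k_h(x,y)p(y)\,dy\to p(x)\,\pi^{-d/2}\int_{T_xM}F(z)e^{-|z|^2}dz.
\]
The convergence is uniform in $x$: for bounded $z$ this follows from the uniform continuity of $p$, and the Gaussian bound controls the tails. Now take $F(z)=1$, $z_az_b$ and $|z|^4$, and use $p\ge c_p$.
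\end{proof}

\begin{lemma}\label{lm:limit}
For every $j$, $\ell_h:=(1-\mu_j(T_h))/h^2\to\lambda_j$ as $h\to0$.
\end{lemma}

\begin{proof}
Let $w_h=(\pi h^2)^{-d/2}p\,d_h$, so that $w_h\to p^2$ uniformly. Denote the inner product and norm of $L^2(w_h\,dx)$ by $\langle\cdot,\cdot\rangle_h$ and $\|\cdot\|_h$. Since $k_h$ is smooth and symmetric, $W$ is compact and self-adjoint on this space and maps it into $C^\infty(M)$. Its nonzero eigenvalues are therefore those of $T_h$, which are positive by Lemma~\ref{lm:same}. Since $W1=1$,
\begin{equation}\label{eq:inv}
\int(Wf)\,w_h\,dx=\int f\,w_h\,dx.
\end{equation}

\emph{Upper bound.} Extend $f\in C^\infty(M)$ smoothly to $\R^D$. By Taylor's formula, $(f(Y)-f(x))/h=Df(x)Z+O(h|Z|^2)$. So~\eqref{eq:inv} and Lemma~\ref{lm:moments} give
\begin{equation}\label{eq:upper}
\frac{\langle f,(I-W)f\rangle_h}{h^2}=\frac12\int\E_x\Big[\Big(\frac{f(Y)-f(x)}h\Big)^2\Big]w_h\,dx\to\frac14\int|\nabla f|^2p^2\,dx.
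\end{equation}
Also $\|f\|_h^2\to\int f^2p^2\,dx$. On a fixed $j$-dimensional space $V\subset C^\infty(M)$, these quadratic forms converge uniformly on the unit sphere. The min-max principle and~\eqref{eq:minmax} yield $\limsup\ell_h\le\lambda_j$. In particular, $\mu:=\mu_j(T_h)\to1$.

\emph{Lower bound.} For a unit vector $e\in T_xM$, the quotient rule and the identity $\partial_ek_h(x,y)=2h^{-2}\langle y-x,e\rangle k_h(x,y)$ give
\[
\partial_eWf(x)=\frac2h\,\E_x\big[(f(Y)-Wf(x))\langle Z,e\rangle\big].
\]
Let $\sigma_h(x)=\max\{1,2\|\E_x[ZZ^T]\|_{\op}\}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:grad}
|\nabla Wf|^2\le\frac{2\sigma_h}{h^2}\big(W(f^2)-(Wf)^2\big).
\end{equation}
Take $h$ so small that $\mu>0$, and let $V_h\subset C^\infty(M)$ be the span of the first $j$ eigenfunctions of $W$. Every $g\in V_h$ equals $Wf$ for some $f\in V_h$ with $\|f\|_h\le\|g\|_h/\mu$. Multiply~\eqref{eq:grad} by $w_h/(4\sigma_h)$, integrate, and use~\eqref{eq:inv}:
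\begin{equation}\label{eq:lower}
\frac14\int|\nabla g|^2\,\frac{w_h}{\sigma_h}\,dx\le\frac{\|f\|_h^2-\|g\|_h^2}{2h^2}\le\frac{1+\mu}{2\mu^2}\,\ell_h\int g^2w_h\,dx.
\end{equation}
Here $\mu\to1$, and $\sigma_h\to1$ and $w_h\to p^2$ uniformly by Lemma~\ref{lm:moments}. Taking $V=V_h$ in~\eqref{eq:minmax} gives $\lambda_j\le(1+o(1))\ell_h$.
\end{proof}

The eigen-gap $\gamma_h=\min_{j\ne i}|\mu_j(T_h)-\lambda_h|$ is attained at an index adjacent to $i$. Hence $\gamma_h/h^2\to\min_{j\ne i}|\lambda_j-\lambda_i|>0$. By the two lemmas, there are $c,h_0\in(0,1]$ such that
\begin{equation}\label{eq:geom}
m_h\ge ch^d,\qquad\gamma_h\ge ch^2,\qquad\lambda_h\ge\tfrac12\qquad\text{for all }h\le h_0.
\end{equation}

\subsection{Step IV: Rates for Eigenvalues and Eigenfunctions}

Let $C_0=20c^{-5/2}$, and work on the event of Lemma~\ref{lm:conc}. By Lemma~\ref{lm:same} and~\eqref{eq:weyl},
\begin{equation}\label{eq:val}
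|\mu_j(T_{n,h})-\mu_j(T_h)|\le2\epsilon\qquad\text{for all }j.
\end{equation}
Since $\epsilon\le\tau/(c\sqrt n\,h^d)$, this proves~\eqref{eq:mainval}.

Now let $\sqrt n\,h^{d+2}\ge C_0\tau$. Then $\epsilon\le\gamma_h/20$ by~\eqref{eq:geom}, and $\gamma_h\le\lambda_h\le1$ because $\mu_{i+1}(T_h)\ge0$. By~\eqref{eq:val}, $\lambda_{n,h}$ is positive and simple, as is $\lambda_h$. Choose unit vectors with $Sv=\lambda_hv$ and $S_nv_n=\lambda_{n,h}v_n$ that make an angle $\theta\le\pi/2$. We argue as Davis and Kahan do~\cite{DK}. The spectrum of $S$ on $v^\perp$ is at distance at least $\gamma_h$ from $\lambda_h$, so
\[
\gamma_h\sin\theta\le\|(S-\lambda_h)v_n\|_H\le\|S-S_n\|_{\op}+|\lambda_{n,h}-\lambda_h|\le4\epsilon.
\]
Thus $\|v_n-v\|_H\le\sqrt2\sin\theta\le6\epsilon/\gamma_h$.

By Lemma~\ref{lm:same}, $f=A_Pv$ and $f_n=A_{P_n}v_n$ are nonzero multiples of $u_h$ and $u_{n,h}$. From $\|r-1\|\le\epsilon\le1/20$ we get $\|r^{-1/2}-1\|\le\epsilon$. Therefore, for every $x\in M$,
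\[
|f_n(x)-f(x)|=\frac{|\langle r(x)^{-1/2}v_n-v,\phi_x\rangle|}{\sqrt{d_h(x)}}\le\frac{\epsilon+6\epsilon/\gamma_h}{\sqrt{m_h}}\le\frac{7\epsilon}{\gamma_h\sqrt{m_h}}.
\]
Moreover, $\|f\|^2\ge\int f^2\,dP=\lambda_h\ge\frac12$ by~\eqref{eq:form}. For a suitable sign $a_n$, the triangle inequality and~\eqref{eq:geom} now give
\[
\|a_nu_{n,h}-u_h\|=\bigg\|\frac{f_n}{\|f_n\|}-\frac f{\|f\|}\bigg\|\le\frac{2\|f_n-f\|}{\|f\|}\le\frac{14\sqrt2\,\tau}{\sqrt n\,\gamma_hm_h^{3/2}}\le\frac{C_0\tau}{\sqrt n\,h^{3d/2+2}}.
\]
This is~\eqref{eq:mainvec}. \qed

\section{Proof of Theorem~\ref{thm:main}: The Case with Boundary}

Boundaries are not discussed in~\cite{Wang}, but they require only a small change. We need to recover~\eqref{eq:geom}, since the other steps are unaffected.

The proof of Lemma~\ref{lm:moments}, with $\rho$ depending on $x$, gives the same limits at each interior point. By compactness, $\vol(M\cap B(x,s))/s^d$ is bounded above for $s>0$ and bounded away from $0$ for $s\le1$, uniformly in $x\in M$. Summing over the shells $lh\le|y-x|<(l+1)h$, $l\ge0$, shows that $d_h/h^d$ is bounded above and away from $0$, and that $\E_x|Z|^4$ is bounded, uniformly in $x$ and $h\le1$. This gives the bound on $m_h$. It also shows that $w_h$ and $b_h=w_h/\sigma_h$ lie between two positive constants and tend to $p^2$ almost everywhere.

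It remains to prove Lemma~\ref{lm:limit}. The limit~\eqref{eq:upper} holds by dominated convergence, so the upper bound is unchanged. So is~\eqref{eq:lower}. Take a sequence $h\to0$ along which $\ell_h$ tends to its lower limit $\ell$, and choose bases of $V_h$ orthonormal for $\langle\cdot,\cdot\rangle_h$. By~\eqref{eq:lower}, they are bounded in $H^1(M)$. The embedding $H^1(M)\subset L^2(M)$ is compact by Rellich's theorem, so along a subsequence the bases converge weakly in $H^1$ and strongly in $L^2$. The limits are orthonormal in $L^2(p^2dx)$, and span a $j$-dimensional space $V\subset H^1(M)$.

Each $g\in V$ is then a limit, in the same sense, of functions $g_h\in V_h$. Since $\sqrt{b_h}\to p$ boundedly almost everywhere, $\sqrt{b_h}\,\nabla g_h\to p\nabla g$ weakly in $L^2$. Weak lower semicontinuity of the norm and~\eqref{eq:lower} give
\[
\frac14\int|\nabla g|^2p^2\,dx\le\ell\int g^2p^2\,dx.
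\]
Hence $\lambda_j\le\ell$ by~\eqref{eq:minmax}. \qed

\section{Proof of Corollary~\ref{cor:wang}: Wang's Rates}

The two bounds follow from Theorem~\ref{thm:main}, because $h\le1$, $d\le5d+3$ and $d+2\le3d/2+2\le4d+3$. Suppose next that $\sqrt n\,h^{5d+3}\to\infty$. Since $3d/2+2\le(5d+3)/2$, for large $n$ we have
\[
\sqrt n\,h^{d}\ge\sqrt n\,h^{d+2}\ge\sqrt n\,h^{3d/2+2}\ge n^{1/4}.
\]
Apply Theorem~\ref{thm:main} with $\delta=n^{-2}$. By the Borel--Cantelli lemma, both errors are almost surely $O(n^{-1/4}\sqrt{\ln n})$. \qed

\section{Conclusion}

Wang's theorem follows from two properties of the Gaussian kernel. It is an inner product of unit vectors, which reduces the sampling error to two sample means. Its logarithmic derivative is linear, which gives the gradient bound~\eqref{eq:grad} and hence the eigen-gap. We do not claim that the exponents in Theorem~\ref{thm:main} are optimal, since Lemma~\ref{lm:conc} uses only the size of the summands. It would be interesting to find an equally short argument for kernels that are not positive definite, such as the indicator of a ball.

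\end{document}
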